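\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}

\title{On the moments of a random determinant with unequal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of $\E\det(M+B)^k$, where $M$ is a given rational matrix, $k$ is fixed, and $B$ has i.i.d.\ centered entries from a fixed law with rational moments. The computation takes polynomial time if all even cumulants of orders $4$ through $k$ vanish, whatever the odd cumulants are. Otherwise it is \#P-hard. For $k=4$ and kurtosis other than $3$, it is \#P-hard already for zero-one matrices $M$. In that case polynomial time is attainable for rank $O(\log n)$ and, under the counting exponential time hypothesis, for no rank bound growing faster than $\log n$.
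\end{abstract}

\tableofcontents

\section{Introduction}

Let $B=(Y_{ij})_{n\times n}$ have i.i.d.\ real centered entries with moments $\mu_r$ and cumulants $\kappa_r$, finite up to the order $k\ge2$. Thus $\kappa_2=\mu_2$, $\kappa_3=\mu_3$ and $\kappa_4=\mu_4-3\mu_2^2$. For a deterministic $n\times n$ matrix $M$ of means, put
\begin{equation}
f_k(M)=\E\det(M+B)^k .
\end{equation}
We write $g_k(n)$ for the value at $M=0$. Exact expressions are known in the following cases.

\begin{enumerate}
\item \textbf{Zero means.} Nyquist, Rice and Riordan \cite{NRR} found
\begin{equation}\label{eq:NRR}
\sum_{n\ge0}\frac{g_4(n)}{n!^2}\,t^n=\frac{e^{\kappa_4t}}{(1-\mu_2^2t)^3}.
\end{equation}
Dembo \cite{Dembo} extended this to Gram determinants, and Beck, Lv and Potechin \cite{BLP1} found $g_6(n)$.

\item \textbf{Equal means.} Suppose that every entry of $M$ equals $m_1$. Beck \cite{Beck} showed that \eqref{eq:NRR} is then multiplied by a factor which, in the form given in \cite{BLP2}, reads
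\begin{equation}\label{eq:Beck}
(1+m_1\mu_3t)^4+6m_1^2\mu_2t\,\frac{(1+m_1\mu_3t)^2}{1-\mu_2^2t}
+m_1^4t\,\frac{1+7\mu_2^2t+4\mu_2^4t^2}{(1-\mu_2^2t)^2}.
\end{equation}
He also treated Gram determinants. The sixth moment was recently obtained in \cite{BLP3}. Both derivations start from the fact that $M$ has rank at most one.

\item \textbf{Arbitrary means.} Distinct minors of $B$ are orthogonal in $L^2$, so that
\[
f_2(M)=\sum_{j=0}^n(n-j)!\,\mu_2^{n-j}\,[t^j]\det(\Id+tM^TM).
\]
For normal entries, all even moments follow from the non-central Wishart distribution \cite[Theorem 10.3.7]{Muirhead}.
\end{enumerate}

It is natural to ask for a common extension of the last two cases, with both the means and the law arbitrary. For given $n$, the expressions displayed above can be evaluated in polynomial time. We take this as a minimal requirement on an explicit formula and determine when it can be met.

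Some related quantities are known to be hard to compute. With unequal \emph{variances}, the second moment of a centered random determinant is already a permanent \cite{GG}. Gurvits \cite{Gurvits} proved that the sum of squared principal minors is \#P-hard, and Ohsaka and Matsuoka \cite{OM} obtained hardness results for higher even powers. Cayley's first hyperdeterminant is hard as well \cite{Barvinok,Gurvits}. These results do not settle our question. In $f_k(M)$ every entry carries the same noise, which cannot be switched off, and all $k$ factors are the same determinant.

\subsection*{Main results}

Throughout, $k$ and the law of $Y_{ij}$ are fixed, and $\mu_2,\dots,\mu_k$ are rational. The input is a rational matrix $M$, written out in full with $L$ bits, and the output is exact. Implied constants may depend on $k$ and on the law. Hardness refers to polynomial-time Turing reductions. The \textbf{counting exponential time hypothesis} (\#ETH) of \cite{DHMTW} states that, for some $c>0$, the satisfying assignments of a 3-CNF formula in $v$ variables cannot be counted in time $O(2^{cv})$.

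\begin{theorem}\label{thm:dich}
\begin{enumerate}
\item[(i)] If $\kappa_r=0$ for all even $r$ with $4\le r\le k$, then $f_k(M)$ can be computed in polynomial time.
\item[(ii)] Otherwise, computing $f_k(M)$ is \#P-hard, and under \#ETH it cannot be done in time $2^{o(n)}L^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gram}
For even $k$, both parts of Theorem \ref{thm:dich} hold for the Gram moment $\E\det(X^TX)^{k/2}$, where $X=M+B$ has size $n\times p$ with $p\le n$.
\end{corollary}

\begin{corollary}\label{cor:normal}
Suppose that all moments of $Y_{ij}$ are finite and rational, and that \#P is not computable in polynomial time. Then $f_k$ is computable in polynomial time for every fixed $k$ if and only if $Y_{ij}$ is normal (possibly with variance zero).
\end{corollary}

For the fourth moment, a very small departure from equal means is enough.

\begin{theorem}\label{thm:two}
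Let $\mu_4\ne3\mu_2^2$ and fix a rational $m_1\neq0$. Computing $f_4(M)$ is \#P-hard even when all entries of $M$ lie in $\{0,m_1\}$ and each row has at most four nonzero entries.
\end{theorem}

The last theorem says how far the rank-one assumption behind \eqref{eq:Beck} can be relaxed.

\begin{theorem}\label{thm:rank}
\begin{enumerate}
\item[(i)] If $M$ has rank $\rho$, then $f_k(M)$ can be computed in time $2^{k\rho}L^{O(1)}$. This is polynomial for $\rho=O(\log n)$.
\item[(ii)] Let $\mu_4\ne3\mu_2^2$ and $R(n)/\log n\to\infty$. Under \#ETH, no polynomial-time algorithm computes $f_4(M)$ for all $n\times n$ matrices of rank at most $R(n)$, even among the matrices of Theorem \ref{thm:two}.
\end{enumerate}
\end{theorem}

\begin{example}[Mixing $(-1,+1)$ and $(0,2)$ entries]
Let $Y_{ij}=\pm1$ with equal probability, so $\kappa_4=-2$, and let $m_1=1$. If all entries of $M+B$ are uniform on $\{-1,1\}$, the fourth moment is given by \eqref{eq:NRR}. If all are uniform on $\{0,2\}$, it is given by \eqref{eq:Beck}. If the input prescribes one of these two laws for each entry, it is \#P-hard.
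\end{example}

\begin{example}[An asymmetric distribution]
Let $Y_{ij}=-1,0,2$ with probabilities $\frac13,\frac12,\frac16$. Then $(\kappa_2,\dots,\kappa_6)=(1,1,0,-5,-14)$. Hence $f_k(M)$ is computable in polynomial time for $k\le5$ and is \#P-hard for every $k\ge6$.
\end{example}

\begin{remark}
Asymmetry produces many of the terms in \eqref{eq:Beck}, but it has no effect on the dichotomy. The reason is that $f_k(M)$ has bounded degree in the odd cumulants, uniformly in $n$ and $M$ (Section \ref{sec:easy}).
\end{remark}

\section{Proof of Theorem \ref{thm:dich}}

We write $[n]=\{1,\dots,n\}$, and $W_{I,J}$ for the submatrix of $W$ with rows in $I$ and columns in $J$. We often use that a polynomial of degree at most $D$ in a bounded number of variables can be interpolated from its values on a grid, in time polynomial in $D$ and in the length of those values.

\subsection{Cumulant expansion}

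\begin{definition}[$h(W)$]
For an $n\times n$ matrix $W$, put $h(W)=\E\det(\Id+W^TB)^k$.
\end{definition}

\begin{lemma}\label{lem:equiv}
Each of $f_k$ and $h$ can be computed in polynomial time from values of the other at matrices of the same order.
\end{lemma}
\begin{proof}
For invertible $M$ we have $f_k(M)=\det(M)^k\,h((M^{-1})^T)$. In general, $f_k(M+t\,\Id)$ and $h(W+t\,\Id)$ are polynomials in $t$ of degree at most $kn$. We interpolate them, avoiding the at most $n$ values of $t$ at which the argument is singular.
\end{proof}

We expand $h$ in anticommuting variables. This is a standard device for characteristic polynomials; see \cite{Afanasiev} for a version with cumulants of i.i.d.\ entries.

\begin{definition}[$\Lambda_{k,n},\widehat W,\Theta_S$]
Let $\Lambda_{k,n}$ be the exterior algebra with generators $\theta_{ai}$, where $a\in[k]$ and $i\in[n]$. It carries the symmetric bilinear form for which the generators are orthonormal, different degrees are orthogonal, and
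\[
\langle\xi_1\cdots\xi_d,\eta_1\cdots\eta_d\rangle=\det(\langle\xi_s,\eta_t\rangle)_{s,t}
\]
for $\xi_s,\eta_t$ of degree one. Let $\widehat W$ be the algebra endomorphism with $\widehat W\theta_{aj}=\sum_iW_{ij}\theta_{ai}$. For $S\subseteq[k]$, put
\[
\Theta_S=\sum_{i=1}^n\prod_{a\in S}\theta_{ai},
\]
with the factors in increasing order of $a$.
\end{definition}

For a family $\nu=(\nu_S)$ of nonnegative integers indexed by the sets $S\subseteq[k]$ with $|S|\ge2$, we write $\nu!=\prod_S\nu_S!$, $\kappa^\nu=\prod_S\kappa_{|S|}^{\nu_S}$ and $\Theta^\nu=\prod_S\Theta_S^{\nu_S}$. The last product is taken in a fixed order.

\begin{proposition}\label{prop:exp}
\begin{equation}\label{eq:exp}
h(W)=\sum_\nu\frac{\kappa^\nu}{\nu!}\,\langle\Theta^\nu,\widehat W\Theta^\nu\rangle .
\end{equation}
\end{proposition}
\begin{proof}
Let $Z_1,\dots,Z_k$ be matrices of indeterminates, let $\partial_{a,ij}$ be the derivative in $(Z_a)_{ij}$, and put $Q=\prod_a\det(\Id+W^TZ_a)$. This polynomial is affine in each variable, so
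\[
Q(B,\dots,B)=\prod_{i,j}\prod_a(1+Y_{ij}\partial_{a,ij})\,Q\,\Big|_{Z=0},
\]
and we may compute modulo the squares $\partial_{a,ij}^2$. Put $\partial_{S,ij}=\prod_{a\in S}\partial_{a,ij}$. The moment--cumulant formula gives
\[
\E\prod_a(1+Y_{ij}\partial_{a,ij})=\sum_S\mu_{|S|}\partial_{S,ij}
=\exp\Big(\sum_{|S|\ge2}\kappa_{|S|}\partial_{S,ij}\Big).
\]
By independence, $h(W)=\exp(\sum_S\kappa_{|S|}D_S)\,Q|_{Z=0}$, where $D_S=\sum_{i,j}\partial_{S,ij}$.

By the Cauchy--Binet formula, $\det(\Id+W^TZ)=\sum_{|I|=|J|}\det W_{I,J}\det Z_{I,J}$. Its derivative at $Z=0$ in the entries $(i_1,j_1),\dots,(i_d,j_d)$ is therefore $\det(W_{i_sj_t})_{s,t}$. Hence
\[
D_{S_1}\cdots D_{S_d}Q\,\big|_{Z=0}
=\sum_{\substack{i_1,\dots,i_d\\ j_1,\dots,j_d}}\ \prod_{a=1}^k\det(W_{i_sj_t})_{s:\,a\in S_s,\ t:\,a\in S_t}.
\]
The product over $a$ is the determinant of the matrix $(\delta_{ab}W_{i_sj_t})$ with rows $(s,a)$, $a\in S_s$, and columns $(t,b)$, $b\in S_t$. So the sum equals $\langle\Theta_{S_1}\cdots\Theta_{S_d},\widehat W(\Theta_{S_1}\cdots\Theta_{S_d})\rangle$.
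\end{proof}

\begin{remark}\label{rem:columns}
Suppose that the entries of column $j$ have their own cumulants $\kappa_{r,j}$. The same proof gives \eqref{eq:exp} with $\kappa^\nu$ omitted and with each $\Theta_S$ in the second argument replaced by $\sum_j\kappa_{|S|,j}\prod_{a\in S}\theta_{aj}$.
\end{remark}

\subsection{Vanishing even cumulants}\label{sec:easy}

Let $q=\sum_{i<j}K_{ij}\theta_i\theta_j$ and $q'=\sum_{i<j}K'_{ij}\theta_i\theta_j$, where the $\theta_i$ are orthonormal generators and $K,K'$ are skew-symmetric. We use the classical overlap formula (see \cite{Robledo})
\begin{equation}\label{eq:overlap}
\langle\exp(tq),\exp q'\rangle=\sum_{|I|\text{ even}}t^{|I|/2}\Pf K_{I,I}\Pf K'_{I,I}=\det(\Id-tKK')^{1/2}.
\end{equation}
The square root is the power series in $t$ with constant term $1$.

\begin{proposition}\label{prop:easy}
If $\kappa_r=0$ for all even $r$ with $4\le r\le k$, then $h(W)$ can be computed in polynomial time.
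\end{proposition}
\begin{proof}
Only pairs and sets of odd size contribute to \eqref{eq:exp}. If $|S|$ is odd, then $\Theta_S$ has odd degree, so $\Theta_S^2=0$. The odd sets therefore contribute one of a bounded number of products $\xi$ of distinct elements $\Theta_S$.

Fix $\xi$ and put $q(z)=\sum_{|S|=2}z_S\Theta_S$. For $\nu$ supported on pairs, the required number $\langle\xi\Theta^\nu,\widehat W(\xi\Theta^\nu)\rangle$ is $\nu!^2$ times the coefficient of $z^\nu z'^\nu$ in
\[
\big\langle\xi\exp q(z),\ (\widehat W\xi)\exp\widehat Wq(z')\big\rangle .
\]
This polynomial has degree $O(n)$ in a bounded number of variables, so it suffices to compute it. Now $\xi$ is a sum of at most $n^{2^k}$ monomials of one bounded degree $d$. We are left with polynomially many expressions
\[
\langle\xi_1\cdots\xi_d\exp q,\ \eta_1\cdots\eta_d\exp q'\rangle,
\]
where $\xi_s,\eta_s$ have degree one and $q,q'$ have degree two.

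If $d$ is odd, we adjoin a new orthonormal generator and multiply both arguments by it on the left. This does not change the value. For even $d$, the first argument is the coefficient of $t_1\cdots t_{d/2}$ in $\exp(q+\sum_st_s\xi_{2s-1}\xi_{2s})$, and likewise for the second. Thus \eqref{eq:overlap} applies with matrices of order at most $kn+1$, whose entries are linear in a bounded number of variables. We compute the determinant by interpolation and then its square root, one power of $t$ at a time.
\end{proof}

\subsection{Hyperdeterminants}

Here we construct the hard instances for all our lower bounds. In this subsection $r\ge4$ is even and we work in $\Lambda_{r,p}$. We call the elements of $[p]$ \textbf{letters} and write multisets of letters as monomials.

\begin{definition}[{$[u],\{w\},\Det$}]
For $u\in\Q^p$, put $\theta_a(u)=\sum_ju_j\theta_{aj}$ and $[u]=\theta_1(u)\cdots\theta_r(u)$. For a multiset $w$ of $r$ letters, let $\{w\}$ be the sum of $\theta_{1j_1}\cdots\theta_{rj_r}$ over its distinct orderings $(j_1,\dots,j_r)$. Put $\Omega=[e_1]\cdots[e_p]$, where $e_j$ are the unit vectors. For a linear combination $F$ of the elements $\{w\}$, let $\Det F$ be the coefficient of $\Omega$ in $\exp F$. Equivalently, $F^p/p!=(\Det F)\,\Omega$.
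\end{definition}

This is Cayley's first hyperdeterminant of a symmetric tensor. All the elements $[u]$ and $\{w\}$ commute, and $\{x^r\}=[e_x]$ for a letter $x$. We record three rules.

First, take $d$ orderings which use only $d$ given letters, and write them as the columns of an $r\times d$ table. The product of the corresponding monomials vanishes unless every row is a permutation of those letters. In that case it equals $\prod_x\{x^r\}$ times the \textbf{sign of the table}, which is the product of the signs of its rows. A product of more than $d$ such monomials vanishes.

Second, $[u]^2=0$ and $[u_1]\cdots[u_p]=\det(u_1,\dots,u_p)^r\,\Omega$. Hence, if $U$ has rows $u_1,\dots,u_n$,
\begin{equation}\label{eq:minors}
\Det\Big(\sum_{i=1}^n\varepsilon_i[u_i]\Big)=\sum_{|I|=p}\Big(\prod_{i\in I}\varepsilon_i\Big)\det(U_{I,[p]})^r .
\end{equation}

Third, let $w=j_1\cdots j_r$, and let $w!$ be the product of the factorials of its multiplicities. By inclusion--exclusion,
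\begin{equation}\label{eq:polar}
\sum_{T\subseteq[r]}(-1)^{|T|}\Big[\sum_{t\in T}e_{j_t}\Big]=w!\,\{w\}.
\end{equation}

The next lemma is a variant of the hardness results in \cite{Barvinok,Gurvits}. We need symmetric tensors and a reduction of linear size, so we give a proof.

\begin{lemma}\label{lem:per}
Let $C\in\{-1,0,1\}^{s\times s}$ have $m$ nonzero entries and no zero row, and put $p=2s+m$. In polynomial time one can find $O(m)$ signs $\varepsilon_i$ and vectors $u_i\in\mathbb Z_{\ge0}^p$, each with coordinate sum at most $r$, such that
\[
\Det\Big(\sum_i\varepsilon_i[u_i]\Big)=r!^{\,p}\,(-r(r-1))^s\per C .
\]
\end{lemma}
\begin{proof}
For three letters $y,x,x'$ and a number $c$, consider
\[
A_0=\{y^r\},\qquad A_1=\{y^{r-2}x^2\},\qquad A_2=\{y\,x^{r-2}x'\},\qquad A_3=c\,\{y\,x'^{\,r-1}\}.
\]
We find the part of $\exp(A_0+A_1+A_2+A_3)$ of degree $r$ in $y$. A nonzero product has at most three factors and has degree at most $r$ in each letter. The only possibilities are $A_0$, $A_1A_2A_3$ and, when $r=4$, $A_1^2/2$.

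In a table for $A_1A_2A_3$, the row with $y$ in the third column must be $(x,x',y)$. The row with $y$ in the second column is $(x,y,x')$, and all other rows are $(y,x,x')$. There are $r(r-1)$ such tables, all of sign $-1$. When $r=4$, there are six tables for $A_1^2$, all of sign $+1$, so $A_1^2/2=3\{y^4\}\{x^4\}$.

Let $G=A_0+A_1+A_2+A_3$, with the additional term $-3\{x^4\}$ when $r=4$. That term multiplies $\exp G$ by $1-3\{x^4\}$. In all cases, the part of $\exp G$ of degree $r$ in $y$ is therefore
\[
\{y^r\}\big(1-r(r-1)\,c\,\{x^r\}\{x'^{\,r}\}\big).
\]

Now take a letter $x_i$ for each row of $C$, a letter $x'_j$ for each column, and a letter $y_{ij}$ for each nonzero entry. Let $F$ be the sum of the $m$ elements $G$ formed from $y_{ij},x_i,x'_j$ and $c=C_{ij}$. Each $y_{ij}$ occurs in only one of them. So $\Det F$ is the coefficient of $\prod_i\{x_i^r\}\prod_j\{x_j'^{\,r}\}$ in
\[
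\prod_{i,j}\big(1-r(r-1)\,C_{ij}\{x_i^r\}\{x_j'^{\,r}\}\big),
\]
which is $(-r(r-1))^s\per C$. Finally, $w!$ divides $r!$, so \eqref{eq:polar} writes $r!F$ as a signed sum of $O(m)$ elements $[u_i]$ of the required kind.
\end{proof}

\subsection{Isolating one cumulant}

In this subsection and the next, we fix an even $r$ with $4\le r\le k$ and $\kappa_r\ne0$.

\begin{definition}[$h_r(W)$]
Put $h_r(W)=\sum_\nu\langle\Theta^\nu,\widehat W\Theta^\nu\rangle/\nu!$, where $\nu$ is supported on the sets of size $r$.
\end{definition}

\begin{proposition}\label{prop:isolate}
For $W$ of order $n$, the value $h_r(W)$ can be computed in polynomial time from values of $h$ at matrices of order $kn$.
\end{proposition}
\begin{proof}
Let $H(x_2,\dots,x_k)$ be the right side of \eqref{eq:exp} with each $\kappa_j$ replaced by $x_j\kappa_j$. If $x_j$ is given weight $j$, then $H$ has weighted degree at most $kn$.

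For $c\in\mathbb Z^k$, let $W_c$ be the $k\times k$ block matrix with $c_1W,\dots,c_kW$ in its first block column and zeros elsewhere. Let $B'$ be the noise matrix of order $kn$, with first block column $B_1,\dots,B_k$. Then $\Id+W_c^TB'$ is block triangular, and
\[
\det(\Id+W_c^TB')=\det\big(\Id+W^T(c_1B_1+\dots+c_kB_k)\big).
\]
The matrix $\sum_lc_lB_l$ has i.i.d.\ entries with cumulants $p_j(c)\kappa_j$, where $p_j(c)=\sum_lc_l^j$. Hence
\[
h(W_c)=H(p_2(c),\dots,p_k(c)).
\]
The right side has degree at most $kn$ in $c$, so it is determined by its values on $\{0,\dots,kn\}^k$. It determines $H$, because the power sums $p_2,\dots,p_k$ in $k$ variables are algebraically independent. So the coefficients of $H$ are the unique solution of a linear system of polynomial size. It remains to set $x_r=1/\kappa_r$ and all other $x_j$ to zero.
\end{proof}

\subsection{Unitary invariants}

When $r<k$, the quantity $h_r$ still mixes all $\binom kr$ sets $S$. To reach \eqref{eq:minors} we must keep only one of them, although every input treats the $k$ determinants symmetrically. We do this by interpreting $h_r$ on direct sums as a scalar product. A similar combination of positivity and invariant theory appears in Szegedy's work on edge coloring models \cite{Szegedy}.

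\begin{definition}[$P_W$]
For $z=(z_S)_{|S|=r}\in\bigwedge^r\mathbb C^k$, put $\Theta(z)=\sum_Sz_S\Theta_S$. For a rational square matrix $W$, put
\[
P_W(z)=\big\langle\exp\Theta(z),\ \widehat W\exp\Theta(\bar z)\big\rangle,
\]
with the form extended bilinearly. This is a polynomial in $z,\bar z$ with rational coefficients and of degree at most $2kn/r\le kn$. We write $\E_z$ for the expectation over independent standard complex normal $z_S$.
\end{definition}

\begin{lemma}\label{lem:P}
The polynomial $P_W$ is invariant under the action of the unitary group $U(k)$ on $\bigwedge^r\mathbb C^k$, and
\begin{equation}\label{eq:P}
P_{W\oplus W'}=P_WP_{W'},\qquad \E_z\big[P_W\overline{P_{W'}}\big]=h_r(W\oplus W'^{\,T}).
\end{equation}
If $z_{[r]}=t$ is real and all other $z_S$ vanish, then
\begin{equation}\label{eq:point}
P_W(z)=\sum_{d\ge0}t^{2d}\sum_{|I|=|J|=d}\det(W_{I,J})^r .
\end{equation}
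\end{lemma}
\begin{proof}
Let $g\in U(k)$ act by $\theta_{ai}\mapsto\sum_bg_{ba}\theta_{bi}$. This action commutes with $\widehat W$, sends $\Theta(z)$ to $\Theta(gz)$, and satisfies $\langle g\xi,\bar g\eta\rangle=\langle\xi,\eta\rangle$. Invariance follows.

For a direct sum, $\Theta(z)$ splits into two even elements on disjoint sets of generators, which gives the first identity in \eqref{eq:P}. The adjoint of $\widehat W$ is $\widehat{W^T}$, so $\overline{P_W}=P_{W^T}$. Moreover $\E_zz^\nu\bar z^{\nu'}=\nu!\,\delta_{\nu\nu'}$, so $\E_zP_W=h_r(W)$. Together these give the second identity. Finally, \eqref{eq:point} follows by expanding $\exp(t\Theta_{[r]})=\prod_i(1+t\theta_{1i}\cdots\theta_{ri})$.
\end{proof}

Regard $z$ as an antisymmetric array $z_{a_1\dots a_r}$. We use two classical facts about the algebra of $U(k)$-invariant polynomials in $z,\bar z$ \cite[Sections 5.1 and 5.3]{GW}. By Hilbert's theorem, it is generated by finitely many homogeneous elements. By the first fundamental theorem, it is spanned by the complete contractions
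\[
\Gamma_\sigma(z)=\sum_{a_1,\dots,a_{rd}\in[k]}(z^{\otimes d})_{a_1\dots a_{rd}}\,(\bar z^{\otimes d})_{a_{\sigma(1)}\dots a_{\sigma(rd)}},
\]
where $d\ge0$ and $\sigma$ is a permutation of $[rd]$.

\begin{lemma}\label{lem:span}
The polynomials $P_W$, for square integer matrices $W$ of all orders, span the algebra of invariants.
\end{lemma}
\begin{proof}
We have $P_0=1$. Let $W$ be a $d\times d$ matrix of indeterminates. Write $\Theta(z)=\sum_iz^{(i)}$, where
\[
z^{(i)}=\frac1{r!}\sum_{a_1,\dots,a_r}z_{a_1\dots a_r}\theta_{a_1i}\cdots\theta_{a_ri},
\]
and put $b(t)=\lceil t/r\rceil$. The part of $P_W$ of degree exactly $r$ in each row and each column of $W$ is
\[
\big\langle z^{(1)}\cdots z^{(d)},\widehat W(\bar z^{(1)}\cdots\bar z^{(d)})\big\rangle
=\frac1{r!^{\,2d}}\sum_{\sigma}\sgn(\sigma)\,\Gamma_\sigma(z)\prod_{t=1}^{rd}W_{b(\sigma(t)),\,b(t)} .
\]
Two permutations give the same monomial in $W$ exactly when they lie in the same double coset of the subgroup preserving each fibre of $b$. By the antisymmetry of $z$ and $\bar z$, the product $\sgn(\sigma)\Gamma_\sigma$ is constant on such a double coset. Hence each $\Gamma_\sigma$ is a nonzero multiple of the coefficient of a monomial in $W$. By interpolation, that coefficient is a linear combination of the $P_W$ with integer $W$.
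\end{proof}

\begin{proposition}\label{prop:recover}
For $W$ of order $n$, all coefficients of $P_W$ can be computed in polynomial time from values of $h_r$ at matrices of order $O(n)$.
\end{proposition}
\begin{proof}
Choose finitely many homogeneous generators of positive degree. By Lemma \ref{lem:span}, they are linear combinations of $P_{W_1},\dots,P_{W_\ell}$ for some integer matrices $W_j$. These matrices depend only on $k$ and $r$, and we build them into the algorithm.

An invariant of degree at most $kn$ is a polynomial of degree at most $kn$ in the generators. Hence $P_W$ lies in the complex span of
\[
P^\beta=P_{W_1}^{\beta_1}\cdots P_{W_\ell}^{\beta_\ell},\qquad \beta_1+\dots+\beta_\ell\le kn .
\]
There are polynomially many of these. Each has degree $O(n)$ in a bounded number of variables, so we can expand them all. Consider the rational linear system
\[
\sum_{\beta'}x_{\beta'}\,\E_z\big[P^{\beta'}\overline{P^\beta}\big]=\E_z\big[P_W\overline{P^\beta}\big]\qquad\text{for all }\beta .
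\]
Its matrix is computed directly. By \eqref{eq:P}, its right side is the value of $h_r$ at the direct sum of $W$ and $\beta_j$ copies of each $W_j^T$, which has order $O(n)$.

The system has a complex solution, hence a rational one, and we find one by elimination. For any solution, $P_W-\sum_\beta x_\beta P^\beta$ lies in the span of the $P^\beta$ and is orthogonal to that span. It is therefore the zero polynomial.
\end{proof}

\subsection{Conclusion}\label{sec:concl}

The permanent of a matrix with entries in $\{-1,0,1\}$ is \#P-hard \cite{Valiant}. Under \#ETH there is also $c>0$ such that it cannot be computed in time $O(2^{cm})$, where $m$ is the number of nonzero entries \cite[Theorem 1.1 and the proof of Theorem 1.3(i)]{DHMTW}. We may assume that no row is zero, so that $p\le3m$ in Lemma \ref{lem:per}.

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Part (i) follows from Lemma \ref{lem:equiv} and Proposition \ref{prop:easy}.

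For part (ii), suppose that we have an oracle for $f_k$. Given $C$, let $U$ be the matrix with the rows $u_i$ from Lemma \ref{lem:per}. Pad it with zeros to a square matrix $W$ of order $O(m)$. By Lemma \ref{lem:equiv} and Propositions \ref{prop:isolate} and \ref{prop:recover}, we can compute $P_W$. The coefficient of $t^{2p}$ in \eqref{eq:point} is then $\sum_I\det(U_{I,[p]})^r$.

Repeat this after multiplying the rows with $\varepsilon_i=-1$ by $x=0,1,\dots,p$. The result is a polynomial of degree at most $p$ in $x^r$. Its value at $x^r=-1$ is \eqref{eq:minors}, which gives $\per C$. The reduction takes polynomial time, and all its queries have order $O(m)$. This proves both lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gram}]
The lower bounds follow by taking $p=n$. For the algorithm, append to $X$ an independent standard normal matrix $G$ of size $n\times(n-p)$. By rotation invariance and the formula for the moments of a normal determinant \cite{NRR},
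\[
\E\det(X\ G)^k=\E\det(X^TX)^{k/2}\ \prod_{j=0}^{k/2-1}\frac{(n-p+2j)!}{(2j)!}.
\]
By Remark \ref{rem:columns}, the proofs of Lemma \ref{lem:equiv} and Proposition \ref{prop:easy} apply to the left side.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
By Theorem \ref{thm:dich}, every $f_k$ is computable in polynomial time exactly when $\kappa_4=\kappa_6=\dots=0$. This holds for a normal law. Conversely, it implies that $Y_{11}-Y_{12}$ has the moments of a normal law and hence is normal. Cram\'er's theorem \cite{Cramer} says that independent summands of a normal variable are normal, so $Y_{11}$ is normal.
\end{proof}

\section{Proof of Theorems \ref{thm:two} and \ref{thm:rank}}

\subsection{Permutation tables as a scalar product}

Passing to $M^{-1}$ loses control of the entries and of the rank, so we need a second expansion. It is an algebraic form of the permutation tables of \cite{NRR}, with columns split into blocks in the spirit of \cite{BLP1,BLP3}.

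\begin{definition}[$\cR$]
Let $\cR$ be the algebra obtained from $\Lambda_{k,p}$ by adjoining generators $\zeta_S$, for $S\subseteq[k]$ with $|S|\ge2$. The $\theta_{aj}$ and the $\zeta_S$ with $|S|$ odd are called \textbf{odd}. They anticommute with each other and have square zero. The other $\zeta_S$ are central.

Distinct generators are declared orthogonal, with $\langle\theta_{aj},\theta_{aj}\rangle=1$ and $\langle\zeta_S,\zeta_S\rangle=\kappa_{|S|}$. Products of different numbers of generators are orthogonal, and
\begin{equation}\label{eq:wick}
\langle x_1\cdots x_d,y_1\cdots y_d\rangle=\sum_{\tau}\epsilon(\tau)\prod_{s}\langle x_s,y_{\tau(s)}\rangle .
\end{equation}
Here $\tau$ runs over the parity-preserving bijections between the factors, and $\epsilon(\tau)$ is the sign of the bijection induced on the odd factors. Equivalently, distinct ordered monomials are orthogonal, and a monomial with $\zeta$-part $\zeta^\nu$ pairs with itself to $\nu!\,\kappa^\nu$. This bilinear form need not be positive.
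\end{definition}

\begin{definition}[$\phi(u)$]
For $u\in\Q^p$, put
\[
\phi(u)=\sum_{\{S_1,\dots,S_d\}}\sgn(S_1,\dots,S_d)\,\zeta_{S_1}\cdots\zeta_{S_d}.
\]
The sum is over the partitions of $[k]$, and $\zeta_{\{a\}}$ stands for $\theta_a(u)$. The sign is that of the permutation which lists the blocks one after another, each in increasing order. A term does not depend on the order of its blocks.
\end{definition}

\begin{proposition}\label{prop:tables}
If $M_{ij}=u_i\cdot v_j$ with $u_i,v_j\in\Q^p$, then
\begin{equation}\label{eq:tables}
f_k(M)=\big\langle\phi(u_1)\cdots\phi(u_n),\ \phi(v_1)\cdots\phi(v_n)\big\rangle .
\end{equation}
\end{proposition}
\begin{proof}
Expand the right side by \eqref{eq:wick}. We choose a partition $\mathcal P_i$ for each $i$, a partition $\mathcal P'_j$ for each $j$, and a bijection $\tau$ between their blocks. The term vanishes unless $\tau$ sends every block $S\in\mathcal P_i$ to the same set $S$ in some $\mathcal P'_j$. Such a pair contributes $\kappa_{|S|}$ if $|S|\ge2$, and $u_i\cdot v_j$ if $|S|=1$. In both cases this is the cumulant of order $|S|$ of $X_{ij}=M_{ij}+Y_{ij}$.

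For such a pair and $a\in S$, put $\pi_a(i)=j$. Our choices then correspond bijectively to permutations $\pi_1,\dots,\pi_k$ of $[n]$, together with a partition of each set $\{a:\pi_a(i)=j\}$.

To find the sign, list $[n]\times[k]$ lexicographically. Rearrange the list into the blocks of the $\mathcal P_i$, permute the blocks by $\tau$, and undo the rearrangement into the blocks of the $\mathcal P'_j$. These steps have signs $\prod_i\sgn\mathcal P_i$, $\epsilon(\tau)$ and $\prod_j\sgn\mathcal P'_j$. Their composite is $(i,a)\mapsto(\pi_a(i),a)$, whose sign is $\prod_a\sgn\pi_a$.

Summing over the partitions by the moment--cumulant formula, we obtain
\[
\sum_{\pi_1,\dots,\pi_k}\ \prod_a\sgn\pi_a\ \ \E\prod_{a,i}X_{i\pi_a(i)}=f_k(M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}(i)]
Elimination gives $M_{ij}=u_i\cdot v_j$ with $p=\rho$. We expand the two products in \eqref{eq:tables} one factor at a time, as is usual in exterior-algebra algorithms \cite{BDH}. A partial product has at most $2^{k\rho}(n+1)^{2^k}$ monomials, with coefficients of length $L^{O(1)}$. Each factor has $O((\rho+1)^k)$ monomials, and the form is diagonal on monomials. The total time is $2^{k\rho}L^{O(1)}$.
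\end{proof}

\subsection{Latin squares}

For the rest of this section, $k=r=4$. The vectors in \eqref{eq:polar} have entries $0$ and $1$ when $w$ has no repeated letter. We therefore remove all repeated letters from the hard instances.

\begin{lemma}\label{lem:latin}
There is a nonzero integer $b$ with the following property. Let $F=\sum_{i=1}^n\varepsilon_i[u_i]$, where $\varepsilon_i=\pm1$ and each $u_i\in\mathbb Z_{\ge0}^p$ has coordinate sum at most $4$. In polynomial time one can find an element $F'$ on $p+4n$ letters which is a signed sum of at most $17n$ terms $\{E\}$, each $E$ consisting of four distinct letters, and which satisfies
\[
\Det F'=24^n\,b^p\Det F .
\]
\end{lemma}
\begin{proof}
Let $G$ be the sum of $\{E\}$ over the five $4$-subsets $E$ of the letters $x,y_1,\dots,y_4$, and let $\varepsilon=\pm1$. We find the part of $\exp(\varepsilon G)$ of degree $4$ in every $y_j$. In such a product of $d$ factors, each $y_j$ is omitted by exactly $d-4$ factors. So the degree in $x$ is $4(d-4)$, and $d$ is $4$ or $5$. The two possibilities are $\{y_1y_2y_3y_4\}^4/4!$ and $\varepsilon$ times the product of all five terms.

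The tables for the first product are the $576$ Latin squares of order $4$. Since there are four rows, their sign is unchanged by permuting rows, columns or letters. Up to these operations, each is the addition table of $\mathbb Z_4$ or of $\mathbb Z_2^2$. Both have sign $+1$, so the coefficient is $576/4!=24$.

For the second product, identify the letters with $\mathbb Z_5$ and label each column by the letter it omits. A table is then an ordered quadruple of derangements, any two of which disagree everywhere. Let $b$ be the signed number of unordered quadruples, so that the coefficient is $24b$. We use a congruence argument of the kind employed by Drisko \cite{Drisko}. Conjugation by $j\mapsto j+1$ preserves signs and has orbits of size $1$ or $5$. If it fixes a quadruple, it fixes each of its four members. These are then the four nonzero translations, which are even. Thus $b\equiv1\pmod5$, and in particular $b\ne0$.

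The required part of $\exp(\varepsilon G)$ is therefore
\[
24\,\{y_1^4\}\cdots\{y_4^4\}\,\big(1+\varepsilon b\,\{x^4\}\big).
\]
Let $G_i$ be obtained from $G$ by taking four new letters for $y_1,\dots,y_4$ and applying the homomorphism $\theta_{ax}\mapsto\theta_a(u_i)$. It sends $\{x^4\}$ to $[u_i]$, and it sends each of the four terms of $G$ containing $x$ to a sum of at most four terms without repeated letters. Put $F'=\sum_i\varepsilon_iG_i$. Extracting the new letters from $\exp F'$ leaves $24^n\prod_i(1+\varepsilon_ib[u_i])=24^n\exp(bF)$, and the claim follows.
\end{proof}

\subsection{Repeated rows}

\begin{proposition}\label{prop:rows}
Let $F=\sum_{i=1}^q\varepsilon_i\{E_i\}$, where $q\ge1$, $\varepsilon_i=\pm1$ and the $E_i$ are $4$-subsets of $[p]$. Let $N\ge64pq$. In time $N^{O(1)}$ one can construct $N\times N$ matrices $M_{s,t}$, for integers $0\le s,t\le4p$, with the following properties.
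\begin{itemize}
\item Each has entries in $\{0,m_1\}$, at most four nonzero entries in a row, and rank at most $p$.
\item We have $f_4(M_{s,t})=\Psi(s,t)$ for a polynomial $\Psi$ of degree at most $4p$, and
\begin{equation}\label{eq:key}
[s^p]\,\Psi(s,-s)=(m_1^4\kappa_4)^p\,\frac{(N-p)!}{(N-2p)!}\;g_4(N-2p)\,\Det F .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
For each $i$ and each $T\subseteq E_i$, put the indicator vector of $T$ into the list $\mathcal U^+$ or $\mathcal U^-$, according to the sign of $\varepsilon_i(-1)^{|T|}$. Each list has $8q$ members. The operation
\[
\Delta\psi=\sum_{u\in\mathcal U^+}\psi(u)-\sum_{u\in\mathcal U^-}\psi(u)
\]
is a signed sum of fourth differences. It annihilates polynomials in $u$ of degree at most three. By \eqref{eq:polar}, it sends $[u]$ to $F$.

Let $U_{s,t}$ be the $N\times p$ matrix whose rows are $s$ copies of $\mathcal U^+$, then $t$ copies of $\mathcal U^-$, and then zeros. There is enough room, as $8q(s+t)\le N$. Put $M_{s,t}=(m_1U_{s,t}\ \ 0)$. This gives the first property.

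Write
\[
\phi_0=\phi(0)=\omega+\chi,\qquad \omega=\zeta_{1234},\qquad \chi=\zeta_{12}\zeta_{34}-\zeta_{13}\zeta_{24}+\zeta_{14}\zeta_{23}.
\]
The element $\phi_0$ is a nonzero polynomial in the central generators, so $\cR$ embeds in $\cR[\phi_0^{-1}]$. All the $\phi(u)$ are even and hence commute. Every term of $\phi(u)-\phi_0$ contains one of $\theta_1(u),\dots,\theta_4(u)$. The series for $\lambda(u)=\log(\phi(u)/\phi_0)$ therefore stops after four terms, and
\[
\lambda(u)=\gamma\,[u]+(\text{terms of degree $1$, $2$ or $3$ in $u$}).
\]
Here $\gamma$ is even, involves only the $\zeta_S$, and satisfies $\phi_0^4\gamma\in\cR$. Put $\lambda^\pm=\sum_{u\in\mathcal U^\pm}\lambda(u)$. Then $\lambda^+-\lambda^-=\Delta\lambda=\gamma F$.

By Proposition \ref{prop:tables}, $f_4(M_{s,t})=\langle\Pi(s,t),\Pi'\rangle$, where
\[
\Pi(s,t)=\phi_0^N\exp(s\lambda^++t\lambda^-),\qquad
\Pi'=\phi(m_1e_1)\cdots\phi(m_1e_p)\,\phi_0^{N-p}.
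\]
There are only $4p$ generators $\theta_{aj}$, so $\Pi(s,t)$ is a polynomial in $s,t$ of degree at most $4p$. Its values on our grid lie in $\cR$, and hence so do its coefficients. We may thus define the polynomial $\Psi(s,t)=\langle\Pi(s,t),\Pi'\rangle$.

The coefficient of $s^p$ in $\Pi(s,-s)=\phi_0^N\exp(s\gamma F)$ is $\phi_0^N\gamma^p(\Det F)\,\Omega$. The part of $\Pi'$ containing all the $\theta_{aj}$ is $m_1^{4p}\phi_0^{N-p}\,\Omega$. Therefore
\begin{equation}\label{eq:almost}
[s^p]\,\Psi(s,-s)=m_1^{4p}\,\langle\phi_0^N\gamma^p,\phi_0^{N-p}\rangle\,\Det F .
\end{equation}

The second argument contains no $\zeta_S$ with $|S|=3$, so we may set these generators to zero in $\gamma$. Writing $\eta_a=\theta_a(u)$, we then have $\phi(u)=\phi_0+\phi_2+[u]$, where
\[
\phi_2=\eta_1\eta_2\zeta_{34}-\eta_1\eta_3\zeta_{24}+\eta_1\eta_4\zeta_{23}+\eta_2\eta_3\zeta_{14}-\eta_2\eta_4\zeta_{13}+\eta_3\eta_4\zeta_{12}.
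\]
Since $\phi_2^2=2\chi\,[u]$, the coefficient $\gamma$ becomes
\[
\frac1{\phi_0}-\frac{\chi}{\phi_0^2}=\frac{\omega}{\phi_0^2}.
\]
Multiplication by $\omega$ is adjoint to $\kappa_4\,\partial/\partial\omega$, and $\partial\phi_0/\partial\omega=1$. So the pairing in \eqref{eq:almost} equals
\[
\langle\omega^p\phi_0^{N-2p},\phi_0^{N-p}\rangle
=\kappa_4^p\,\frac{(N-p)!}{(N-2p)!}\,\langle\phi_0^{N-2p},\phi_0^{N-2p}\rangle .
\]
By Proposition \ref{prop:tables} with $M=0$, the last pairing is $g_4(N-2p)$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $C$ have $m$ nonzero entries, as in Section \ref{sec:concl}. Lemmas \ref{lem:per} and \ref{lem:latin} produce an element $F$ as in Proposition \ref{prop:rows}, with $p,q=O(m)$, such that $\Det F$ is a known nonzero multiple of $\per C$. Take $N=64pq$ and interpolate $\Psi$ from the values $f_4(M_{s,t})$.

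As $\kappa_4\neq0$, the law is not degenerate, and $g_4(n)\ge g_2(n)^2=(n!\,\mu_2^n)^2>0$. So the factor in front of $\Det F$ in \eqref{eq:key} is nonzero. It is computable in polynomial time by \eqref{eq:NRR}, and we recover $\per C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}(ii)]
Suppose that such an algorithm exists. Fix a rational $\delta>0$ and run the preceding reduction with $N=2^{\lceil\delta m\rceil}$. For all large $m$ we have $N\ge64pq$. We also have $R(N)\ge p$, because $p=O(m)$ and $R(N)/\log N\to\infty$. The algorithm therefore applies to every $M_{s,t}$. We obtain $\per C$ in time $O(N^K)$, where $K$ does not depend on $\delta$. For small $\delta$, this contradicts the bound quoted in Section \ref{sec:concl}.
\end{proof}

\section{Final remarks}

Our lower bounds concern exact evaluation and say nothing about approximation. Theorem \ref{thm:two} and Theorem \ref{thm:rank}(ii) are proved only for $k=4$. We expect them to hold for every even $k$ covered by Theorem \ref{thm:dich}(ii). The same approach would need an analogue of Lemma \ref{lem:latin} and a proof that the pairing in \eqref{eq:almost} does not vanish.

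For odd $k$ there is no logarithmic threshold for the rank. Every term of $\phi(u)$ then contains an odd generator, and there are fewer than $k\rho+2^{k-1}$ of these. So \eqref{eq:tables} gives $f_k(M)=0$ whenever $n\ge k\rho+2^{k-1}$.

\end{document}
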